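# Learning from Examples on a Prescribed Domain: A Dichotomy for Binary Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a small finite automaton agrees with a set of labelled words is easy over one letter and NP-complete over two. We determine which binary input words cause the hardness. Let the examples be drawn from a fixed prefix-closed context-free language $D$. Call $D$ *tame* if, up to a bounded prefix and suffix, its words are powers of the two words of one Christoffel pair. On tame domains, we solve the consistency problem in polynomial time, for DFAs and for Mealy machines. On every other domain, it is NP-complete for Mealy machines with six outputs. It is also NP-complete for DFAs once a suffix of at most 17 letters may be appended to the examples. In particular, minimizing a six-output machine from its response to a fixed periodic input is polynomial if the input is balanced, and NP-hard otherwise. For DFAs, the prefixes of $(a^{18}ba^{17}b)^\omega$ give a polynomial problem, and those of $(a^{19}ba^{17}b)^\omega$ give an NP-complete one.

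**Keywords:** Learning Automata, Complexity Dichotomy, Christoffel Words

## 1 Introduction

An instance of the *consistency problem* consists of finitely many labelled words and an integer $k$. The task is to decide whether some automaton with at most $k$ states produces all the labels. Gold (1978) proved this NP-complete for Mealy machines over two letters. Lingg, de Oliveira Oliveira and Wolf (2022) found that the published adaptations of his proof to DFAs were wrong, and gave a correct one. Their examples contain the letter $b$ at most twice, so they are very close to unary words, for which the problem is easy. This leads to the question of where exactly the hardness begins. The question also arises whenever a system can only be observed on the inputs that its environment permits.

Several restrictions of the sample have been studied. The problem is polynomial if all words up to some length are labelled (Trakhtenbrot and Barzdin, 1973), but hard if a small fraction of them is missing (Angluin, 1978). It stays hard for prefix-closed samples (Zhang, 2020), for sets of prefixes of one word (Ueno et al., 2013), and for the set of all prefixes of one binary word (Dumitru et al., 2026). In the last reduction, the word itself encodes a graph. For unrestricted samples, strong inapproximability is known (Pitt and Warmuth, 1993; Chalermsook et al., 2014). We are not aware of an earlier classification by the set of permitted inputs.

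We give such a classification for all prefix-closed context-free sets of binary words. One might expect the problem to be easy whenever the inputs are periodic, since the examples are then indexed by a single integer, as in the unary case. This is false. A single fixed periodic input can be hard, and the boundary is given by the Christoffel words.

The classification is exact for Mealy machines with at least six outputs. For DFAs, and for Mealy machines with fewer outputs, it is exact once a suffix from $\{\epsilon,a,\dots,a^{17}\}$ is allowed.

Section 2 fixes the notation. Section 3 states the dichotomy and proves it by one algorithm and two reductions. Section 4 treats periodic inputs and describes the case that stays open.

## 2 Preliminaries

Throughout, $\Sigma=\{a,b\}$. A nonempty word is *primitive* if it is not a power of a shorter word. The words $uv$ and $vu$ are *conjugate*. We write $v^\omega=vvv\cdots$, and $\mathrm{Pref}$ for the set of finite prefixes. Maps act on the right and are composed from left to right. Thus $qw$ is the state reached from $q$ by reading $w$.

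A DFA outputs 1 on the words it accepts and 0 on the others. A *Mealy machine* has an output on each transition, and its output on a nonempty word is that of the last transition. Every DFA yields a Mealy machine with the same states and the same outputs on nonempty words.

**Definition 1 (DFA-Con$(D)$, for a fixed $D\subseteq\Sigma^*$).**
Input: Finitely many words of $D$, each labelled 0 or 1, and an integer $k$.
Question: Does some DFA with at most $k$ states output all these labels?

The problem Mealy-Con$_r(D)$ is defined likewise, for nonempty words and Mealy machines with $r$ outputs. If $k$ exceeds the size of the prefix tree of the sample, the answer is yes. So we assume that $k$ is polynomially bounded, and all these problems are in NP.

The pair $(a,b)$ is *basic*, and if $(x,y)$ is basic, then so are $(x,yx)$ and $(xy,y)$. These are the mirror images of the standard pairs (Lothaire, 2002, Chapter 2). Up to conjugating each word, they are the Christoffel pairs.

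**Definition 2.** A language is *tame* if it is contained in $U(x^*\cup y^*)W$ for a basic pair $(x,y)$ and finite sets $U,W\subseteq\Sigma^*$.

A morphism $\varphi$ is *basic* if $(\varphi(a),\varphi(b))$ is a basic pair. The basic morphisms are the compositions of
$$\mu\colon a\mapsto a,\ b\mapsto ba\qquad\text{and}\qquad \nu\colon a\mapsto ab,\ b\mapsto b.$$
Induction on the composition shows the following.

- **(B1)** $\varphi$ extends to an automorphism of the free group on $\Sigma$, and $\varphi^{-1}(a)$ is a word over $\{a,b^{-1}\}$ that begins with $a$.
- **(B2)** $\varphi(e)$ begins with $e$, for both letters $e$.

## 3 Main Result

Let $\widehat D=D\,\{\epsilon,a,\dots,a^{17}\}$.

**Theorem 3.** *Let $D\subseteq\Sigma^*$ be prefix-closed and context-free.*

1. *If $D$ is tame, then DFA-Con$(\widehat D)$ and Mealy-Con$_r(\widehat D)$ are in P for every $r$. Hence so are the problems on $D$.*
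2. *If $D$ is not tame, then Mealy-Con$_r(D)$ is NP-complete for every $r\ge6$. Moreover, DFA-Con$(\widehat D)$ and Mealy-Con$_r(\widehat D)$ are NP-complete for every $r\ge2$.*

There are two obstructions to tameness.

- A *fork* in $D$ consists of a word $u$ and nonempty words $v,u',v'$, such that $v$ and $u'$ begin with different letters and $uv^iu'v'^j\in D$ for all $j\le i$.
- A *crossing* in $D$ consists of a basic morphism $\varphi$, a finite set $V$ of primitive, pairwise non-conjugate words, and words $u_v$ with $u_v\varphi(v)^*\subseteq D$ for $v\in V$. Each of $aa,ab,ba,bb$ must occur in $v^\omega$ for some $v\in V$.

**Lemma 4.** *A prefix-closed context-free language $D\subseteq\Sigma^*$ is tame, or has a fork, or has a crossing.*

*Proof.* We first show that the following condition gives a fork.

$(*)$ $D$ contains $u_0v_1^nu_1\cdots v_d^nu_d$ for all $n$, where the $v_i$ are nonempty and $v_i^\omega\ne u_iv_{i+1}^\omega$ for some $i$.

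Take the least such $i$. The prefix ending with $v_i^n$ is then a prefix of $u_0\cdots u_{i-1}v_i^\omega$. Restricting $n$ to multiples of $|v_i|$, we obtain words with $pv^np'v'^n\in D$ for all $n$ and $v^\omega\neq p'v'^\omega$. Let $c$ be the longest common prefix of these two infinite words. Write $vc=c\tilde v$, and write $p'v'^e=cu'$ with $e$ so large that $u'\ne\epsilon$. Then $pc\tilde v^e,\tilde v,u',v'$ is a fork.

We use two results of Ginsburg and Spanier (1964). First, suppose that $D$ lies in no set $w_1^*\cdots w_m^*$. Then a reduced grammar for $D$ has derivations $A\Rightarrow^*pAq$ and $A\Rightarrow^*p'Aq'$ with $pp'\ne p'p$ or $qq'\ne q'q$. So $D$ contains a family $up^np'^nu'q'^nq^nu''$. Words that do not commute have different $\omega$-powers, so $(*)$ holds after deleting the powers of empty words.

Second, if $D\subseteq w_1^*\cdots w_m^*$, then the exponent vectors of its words form a finite union of sets $c+\mathbb Np_1+\dots+\mathbb Np_t$. Consider an infinite one. Its words lie in $u_0v_1^*u_1\cdots v_d^*u_d$, where the $v_i$ are those $w_j$ whose exponent varies, and $c$ is absorbed into the $u_i$. The vectors $c+n(p_1+\dots+p_t)$ give $(*)$ unless $v_i^\omega=u_iv_{i+1}^\omega$ for all $i$. In that case, all these words lie in $\mathrm{Pref}(u_0v_1^\omega)u_d$, and $u_0v_1^*\subseteq D$ by prefix closure.

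Suppose now that $D$ has no fork. We have found finitely many conjugacy classes of primitive words, such that every system $Z$ of representatives has two properties. First, $D\subseteq\bigcup_{z\in Z}Uz^*W\cup U$ for some finite $U,W$. Second, each $z\in Z$ satisfies $uz^*\subseteq D$ for some $u$.

We maintain such a system in the form $Z=\varphi(V)$ with $\varphi$ basic, starting from the identity. The words of $V$ are then primitive and pairwise non-conjugate. If $V\subseteq\{a,b\}$, then $D$ is tame. Otherwise, $ab$ and $ba$ occur in the words $v^\omega$. If $aa$ and $bb$ occur as well, we have a crossing. If $bb$ does not occur, every $v\in V$ is conjugate to some $\mu(v')$. We then replace each $v$ by $v'$, and $\varphi$ by $w\mapsto\varphi(\mu(w))$. If $aa$ does not occur, we use $\nu$. The total length of $V$ decreases, so the process ends. $\square$

If $D$ is tame, so is $\widehat D$. Theorem 3 therefore follows from Propositions 5, 6 and 8 below.

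### Forks

This case is a colouring reduction of the kind used by Zhang (2020) and Dumitru et al. (2026).

**Proposition 5.** *If $D$ has a fork, then DFA-Con$(D)$ and Mealy-Con$_r(D)$, $r\geq2$, are NP-hard.*

*Proof.* Take a graph on $\{1,\dots,n\}$ with chromatic number $\chi$. Put $w(x,j)=uv^{2n+x}u'v'^j$ for a vertex $x$ and $0\le j\le2n$. Label $w(x,j)$ with 1 if $j\in\{n,n+x\}$. Label it with 0 if $1\le j<n$, or if $j-n$ is a neighbour of $x$.

In a consistent Mealy machine, the state reached by $w(x,j)$, for $0\le j<n$, determines $j$. For each such $j$, adjacent vertices lead to different states. Hence there are at least $n\chi$ states.

Conversely, take an optimal colouring and build a path that spells $uv^{3n}$. After $uv^{2n+x}$, the first letter of $u'$ leads to a path reserved for the colour of $x$, which spells the rest of $u'v'^{2n}$. This path accepts after $u'v'^j$ if $j=n$ or if $j-n$ has that colour. Adding a sink gives a consistent DFA with $O(n\chi)$ states.

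It is NP-hard to distinguish $\chi\le n^{1/3}$ from $\chi\ge n^{2/3}$ (Zuckerman, 2007), and the claim follows. $\square$

### Tame Domains

**Proposition 6.** *If $D$ is tame, then DFA-Con$(D)$ and Mealy-Con$_r(D)$ are in P.*

The idea is that the actions of $x$ and $y$ can be rearranged independently, as long as a constant amount of local information about each state is preserved. Only the number of states of each sort then matters.

*Proof.* We attach outputs to states. For a Mealy machine, the output of a state is the pair of outputs of its two transitions, and an example $we$ constrains the state reached by $w$. The prefixes of a tame language form a tame language. So we may assume that each example constrains the state reached by a word $uz^nw$, with $u\in U$, $z\in\{x,y\}$ and $|w|\le h$. Here $U$ is finite and prefix-closed, and $h$ is constant. Fix one such factorization for each example.

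The *profile* $p_q$ of a state $q$ maps each word $w$ with $|w|\le h$ to the output of $qw$. Each example is thus a condition on the profile of the state reached by some $uz^n$.

**Skeletons.** Let $\Delta=\sum_{u\in U}(2|u|+2|xy|)$. A *skeleton* is a set of at most $k$ states with two partial maps $a,b$, under each of which a state has at most $\Delta$ preimages. Each state $q$ has a *colour*. It consists of a declared profile $p_q$, a subset of $U$, and the set of letters defined at $q$. We require the following.

- Each $u\in U$ belongs to the colour of exactly one state $s_u$, and $s_ue=s_{ue}$ whenever $ue\in U$.
- For every $q$ and every letter $e$, some state $q'$ has $p_{q'}(w)=p_q(ew)$ for all $|w|<h$. If $qe$ is defined, then $qe$ is such a state.

Filling in the missing transitions with such states $q'$ gives a machine with initial state $s_\epsilon$ and outputs $p_q(\epsilon)$. By induction on $|w|$, its profiles are the declared ones.

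A skeleton is a *solution* if all states $s_ux^n$ and $s_uy^n$ are defined and their profiles satisfy the examples. A solution thus gives a consistent machine. Conversely, a consistent machine gives a solution if we keep only the transitions used on the inputs $ux^\omega$ and $uy^\omega$. To check the bound $\Delta$, consider the pairs (state, position in $z$) on the run on $uz^\omega$. They form a path leading into a cycle, so this run enters each state by at most $|u|+2|z|$ different transitions.

**Types.** Fix a skeleton $S$. The *0-type* of a state is its colour. Its *$(j+1)$-type* consists of its $j$-type and, for each letter, the multiset of $j$-types of its preimages. For fixed $j$ there are constantly many possible $j$-types.

Let $G_j$ be the group of permutations of the states that preserve $j$-types. For $\alpha,\beta\in G_0$, the maps $\alpha a$ and $\beta b$, with unchanged colours, again form a skeleton $S[\alpha,\beta]$. We write $w$ for the partial map of a word in $S$, and $w[\alpha,\beta]$ for its map in $S[\alpha,\beta]$.

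**Claim 7.** *There is a constant $H$, depending only on $(x,y)$, such that:*

1. *If $\alpha,\beta\in G_{j+|w|}$, then $w[\alpha,\beta]=\pi w$ for some $\pi\in G_j$.*
2. *For all $\pi,\pi'\in G_H$, there are $\alpha,\beta\in G_0$ with $x[\alpha,\beta]=\pi x$ and $y[\alpha,\beta]=\pi'y$.*

*Proof of the claim.* Let $\pi\in G_{j+1}$, and let $e$ be a letter. For each $q$, choose a bijection from the $e$-preimages of $q$ to those of $q\pi$ that preserves $j$-types. Together with the identity outside the domain of $e$, these bijections form a $\pi''\in G_j$ with $e\pi=\pi''e$. Iterating gives
$$wG_{j+|w|}\subseteq G_jw. \tag{1}$$
Part 1 follows by using (1) to move all permutations to the left.

We prove part 2 by induction on the basic pair. For $(a,b)$, take $H=0$. Suppose that $H$ works for $(x,y)$, and let $\pi,\pi'\in G_{H+|y|}$. By (1), $y\pi^{-1}=\pi''y$ for some $\pi''\in G_H$. Hence there are $\alpha,\beta\in G_0$ with
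$$x[\alpha,\beta]=\pi x\qquad\text{and}\qquad y[\alpha,\beta]=\pi'\pi''y=\pi'y\pi^{-1}.$$
Then $(yx)[\alpha,\beta]=\pi'yx$, so $H+|y|$ works for $(x,yx)$. The pair $(xy,y)$ is symmetric. $\diamond$

**Testing one word.** Let $z\in\{x,y\}$. Call $\pi\in G_H$ *good for $z$* if all $s_u(\pi z)^n$ are defined and satisfy the examples factorized with $z$. We show how to decide in polynomial time whether a good $\pi$ exists.

The *kind* of a state consists of its $H$-type and the multiset of $H$-types of its $z$-preimages. There are constantly many kinds. A map $f\colon Q'\to Q'$ on a subset of the states is a restriction of some $\pi z$, with $\pi\in G_H$, if and only if:

$(**)$ For every $q\in Q'$, the multiset of $H$-types of its $f$-preimages is contained in that of its $z$-preimages.

Necessity is clear. For sufficiency, choose type-preserving injections between these preimage sets. Together they form a type-preserving injection on $Q'$, which extends to some $\pi\in G_H$.

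We may take $Q'$ to be the union of the $f$-orbits of the states $s_u$. Number its elements in order of first visit, one orbit after another. Then $f$ maps $i$ to $i+1$, with at most $|U|$ exceptions. So there are $k^{O(1)}$ possibilities for this numbered graph and the positions of the $s_u$ in it, and we try them all.

It remains to assign kinds to the numbers. The examples and the positions of the $s_u$ restrict the kinds of individual numbers. No kind may be used more often than it occurs in $S$, and $(**)$ must hold. Guess the kinds at the exceptions. Then $(**)$ relates only consecutive numbers. Dynamic programming, which stores the last kind and the number of uses of each kind, finishes the test.

**The algorithm.** Let $J=H+|xy|$. A *census* gives the number of states of each $(J+1)$-type, with total at most $k$. There are $k^{O(1)}$ censuses.

For each census, create states with these declared types. For each letter $e$, the declared types list the $J$-types of the $e$-preimages of every state. Match the states at which $e$ is declared to be defined bijectively to the entries of these lists, respecting $J$-types. Discard the census if this is impossible or does not give a skeleton. Accept if the resulting skeleton $S$ has a good permutation for $x$ and a good permutation for $y$.

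If the algorithm accepts, Claim 7(2) gives a solution. Conversely, let $S^*$ be a solution, and let $S$ be built from its census. Identify their states according to the declared types. Every state has the same multisets of declared $J$-types of preimages in both structures. By induction on $j\le J+1$, the true $j$-types in $S$ are therefore the declared ones. It also follows that $S$ is a skeleton and that $S^*=S[\alpha,\beta]$ for some $\alpha,\beta\in G_J$. By Claim 7(1), both tests succeed. $\square$

### Crossings

**Proposition 8.** *If a prefix-closed $D$ has a crossing, then Mealy-Con$_r(D)$ is NP-hard for $r\ge6$, and DFA-Con$(\widehat D)$ and Mealy-Con$_r(\widehat D)$ are NP-hard for $r\ge2$.*

Fix the crossing. Put $g=\varphi^{-1}(a)$ and $\gamma=|g|$. The *$\varphi$-graph* of a machine has the states as vertices, and an $e$-edge from $q$ to $q\varphi(e)$ for each letter $e$. By (B1), any two permutations of a finite set form the $\varphi$-graph of a machine. In that machine, a word $w$ acts by following the path $\varphi^{-1}(w)$, where inverse letters follow edges backwards.

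A *phase* is a pair $\rho=(v,i)$ with $v\in V$ and $i\in\mathbb Z/|v|\mathbb Z$. Its letter is the letter of $v$ at position $i$, counted from 0, and $\rho+1=(v,i+1)$. A *walk* is a sequence of *visits* $(q,\rho),(q',\rho+1),\dots$, in which each *step* follows the edge given by the letter of the current phase.

A vertex has four *ports*:
$$0=\text{incoming }a,\quad 1=\text{outgoing }a,\quad 2=\text{incoming }b,\quad 3=\text{outgoing }b.$$
The pairs $\{d,d+1\}$, taken modulo 4, are its *corners*. A visit uses the two ports of one corner, which depends only on its phase. Since we have a crossing, every corner is used by some phase.

This 4-cycle of ports is the Whitehead graph of $V$, familiar from line patterns in free groups (Cashen and Macura, 2011). Problems about gluing cyclic words along edges are also known to be hard in group theory (Kharlampovich et al., 2010; Heuer, 2020). We use none of these results.

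We first prove a routing lemma, using the commutator idea of Barrington (1989). A *tube* has $T$ layers, each a copy of $\{1,\dots,\kappa\}$. The $a$-edges from one layer to the next form a bijection, and so do the $b$-edges. The walks that start in the first layer in phase $\rho$ and end in the last layer realize a permutation of $\{1,\dots,\kappa\}$.

**Lemma 9.** *There is a constant $T$, divisible by $2|v|$ for all $v\in V$, with the following property. For all $\kappa\ge5$ and all even permutations $\sigma_\rho$ of $\{1,\dots,\kappa\}$, one tube with $T$ layers realizes $\sigma_\rho$ for every phase $\rho$.*

*Proof.* Let $L$ be a common multiple of the lengths $|v|$. A *block* consists of $L$ consecutive pairs of bijections, all but one of the $2L$ bijections being the identity. A sequence of blocks computes a function from phases to permutations. Concatenation multiplies these functions pointwise, and the pointwise inverse is computed by equally many blocks.

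Let $R$ be a set of phases, let $\rho\notin R$, and let $\sigma$ be even. We claim that a number of blocks depending only on $|R|$ suffices to obtain $\sigma$ at $\rho$ and the identity on $R$. The words of $V$ are primitive and pairwise non-conjugate, so two different phases read different letters within $L$ steps. Thus one block suffices if $|R|\le1$.

Otherwise, split $R$ into two smaller sets $R_1,R_2$. For $\kappa\ge5$, every even permutation is a commutator $[\sigma_1,\sigma_2]$ of even permutations (Ore, 1951). Take the commutator of the functions for $(R_1,\sigma_1)$ and $(R_2,\sigma_2)$.

Finally, apply the claim to each $\rho$, with $R$ the set of all other phases. Concatenate the results and pad with identities. $\square$

*Proof of Proposition 8.* It is NP-complete to decide whether the edges of a tripartite graph can be partitioned into triangles (Colbourn, 1984). Subdivide all edges between two of the parts. We get a graph $G$ with parts $X_0,X_1,X_2,X_3$, whose edges join cyclically consecutive parts. The question becomes whether its edges can be partitioned into *squares*, that is, 4-cycles that meet every part.

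We may assume that each vertex $x$ has the same number $m_x$ of neighbours in both adjacent parts, since otherwise the answer is no. Any two consecutive parts are then joined by the same number $m\ge1$ of edges. Give the vertices distinct binary codes of a common length $h=O(\log|G|)$, in which every 1 is directly preceded and followed by at least $11\gamma$ zeros.

The intuition is that each square will be one state, with a vertex of $G$ at each of its four ports. A visit to this state sees only two ports, which is one edge of $G$. The sample can therefore be written down without knowing the partition. Two walks through the same port soon separate, so they cannot compare long codes directly. A tree behind the port lets other walks make the comparison for them.

**Branches and tags.** A *ball* of radius $t$ is a tree of depth $t$ around a centre, in which every vertex of smaller depth has one edge at each port. For $x\in X_d$, the *branch* $B(x)$ is the part of a ball of radius $h+1+22\gamma$ that is attached at port $d$ of the centre.

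The edges down to depth $h+1$ get *tags* $(d,z,t)$. Here $d$ is the port of the edge at its inner end, $z$ is a binary string, and $t$ is a bit called the *twist*. The *height* of the tag is $|z|$.

The first edge of $B(x)$ has the tag $(d,\mathrm{code}(x),0)$. Suppose that an edge has the tag $(d,cz,t)$, where $c$ is a bit, and occupies port $i$ of its outer end. Then the edge at each other port $j$ of that end gets the tag
$$(j,z,t)\ \text{ if } j<i,\qquad (j,z,1-t)\ \text{ if } j>i. \tag{2}$$

The *label* of an edge is 0 if it has no tag, and is the first bit of its string if its height is positive. For a tag $(d,\epsilon,t)$, the label is one of four further symbols, which encodes $d\bmod2$ and $t$. So there are six labels.

**Marks and windows.** These replace the labels when only two outputs are available. Choose eight distinct numbers $n(d,t)$, from $\{3,4\}$ for $d=0$ and from $\{5,\dots,10\}$ for $d\ne0$. We mark the following vertices.

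- We mark the outer end of each edge whose string begins with 1.
- Let $q$ be the outer end of an edge with tag $(d,\epsilon,t)$, and let $n=n(d,t)$. We mark $qg,\dots,qg^n$ if $d\ne0$, and $qg^{-1},\dots,qg^{-n}$ if $d=0$. By (B1), these vertices lie on a path leading outwards from $q$.

The *window* of a vertex $q$ records at each position $i=-6,\dots,11$ whether $qg^i$ exists and is marked. All marks are at distance more than $11\gamma$ from the centre and from the deepest level. So the windows in a branch do not depend on the graph around it, and the window of a centre is zero.

Suppose that $q$ and $qg$ are both marked. They are at distance $\gamma$, so they either belong to one run from the second item, or are marked by the first item and have the same depth. A path in a rooted tree has at most two vertices of any depth. Hence the runs from the second item are the only maximal marked runs along $g$ of length at least 3. This gives:

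**(W)** Positions $-5,\dots,11$ of a window determine whether its vertex is the outer end of an edge of height 0, and if so, the tag of that edge.

**Segments.** Take $m_x$ copies of each $B(x)$ and join them arbitrarily into $m$ balls. Add one isolated vertex. Add a ball $B_0$ without tags or marks, with centre $s$, which is large enough to contain the paths $\varphi^{-1}(u_v)$ from $s$. Call this forest $Y$.

A *segment* is a maximal walk in $Y$. Every pair of a vertex and a phase lies on exactly one segment. We annotate each segment with its phases, tags and windows.

We now modify the segments. For each phase, cut the $m$ segments that visit one of the $m$ centres in that phase, at that visit. Let $\{d,d+1\}$ be the corner of the phase. Rejoin the halves so that, for every edge $xx'$ between $X_d$ and $X_{d+1}$, exactly one segment joins a copy of $B(x)$ with a copy of $B(x')$. The numbers of copies allow this. Let $\mathcal S$ be the resulting collection of annotated segments.

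A ball has equally many $a$-edges and $b$-edges. So there is a number $\kappa\ge5$ such that each port is unused at exactly $\kappa$ vertices of $Y$. In every phase, exactly $\kappa$ segments start and exactly $\kappa$ end.

For $v\in V$, form a directed multigraph on the phases of $v$. It has an arc from $\rho$ to $\rho'+1$ for each segment of $\mathcal S$ that starts in $\rho$ and ends in $\rho'$. In-degrees equal out-degrees, and the isolated vertex contributes a cycle through all phases. Choose an Euler tour, list the segments in its order, and put $T$ further visits after each segment. The new steps have no tags, and the new visits have zero windows. We obtain a cyclic sequence $C_v$ with
$$k=|Y|+T\kappa$$
visits in each phase.

Finally, add further isolated vertices to $Y$, and insert all their cycles consecutively into each tour. Each of them increases $k$ by the odd number $T+1$. We add enough to make $k$ odd and to make the inserted stretch longer than half of $C_v$. We start $C_v$ at its visit to the vertex $s\varphi^{-1}(u_v)$ of $B_0$ in phase $(v,0)$.

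**The instance.** The state bound is $k$. For $v\in V$ and a prefix $p$ of $v^{2k}$, consider the visit reached after $|p|$ steps around $C_v$. We define two samples.

- In $\mathcal E_6$, if $pe$ is a prefix of $v^{2k}$, the word $u_v\varphi(p)e$ gets the label of the next step. It lies in $D$ by (B2).
- In $\mathcal E_2$, for $0\le i\le17$, the word $u_v\varphi(p)a^i\in\widehat D$ gets the bit at position $i-6$ of the window. For Mealy machines, the empty word is omitted.

Both samples can be computed in polynomial time, since the balls have logarithmic radius. If a word gets two different labels, we output a fixed negative instance. The next step shows that $G$ has no partition in that case.

**From a partition to a machine.** Suppose that $G$ has a partition into squares. Join the branches into balls according to these squares, and keep $B_0$ and the isolated vertices. The unmodified segments of this forest $Y'$ carry exactly the annotations in $\mathcal S$. Match them with $\mathcal S$ accordingly, by a matching that is the identity on $B_0$.

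Add a tube of width $\kappa$, at first with identity bijections. For each letter, connect the unused outgoing ports of $Y'$ bijectively to the first layer, and the last layer bijectively to the unused incoming ports. Both letters now permute $k$ vertices. By exchanging the targets of two edges into the first layer where necessary, we make both permutations even.

A walk that enters the tube in phase $\rho$ starts its next segment in phase $\rho$. The order of the segments in the sequences $C_v$ thus prescribes permutations $\sigma_\rho$ that the tube should realize. We must make them even.

Fix $v$, and imagine that $\sigma_\rho$ is applied whenever a walk is in the first layer in phase $\rho$. One period of $v$ then acts as a $k$-cycle, which is even because $k$ is odd. This action is a product of the two even letter permutations and of the $\sigma_\rho$, with each phase of $v$ occurring once. So an even number of these $\sigma_\rho$ are odd. Exchanging, in the matching, the phase-$\rho$ segments of two isolated vertices multiplies each of $\sigma_\rho$ and $\sigma_{\rho+1}$ by a transposition. Such exchanges make all $\sigma_\rho$ even.

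Now Lemma 9 supplies the bijections of the tube. In the resulting graph, the walk from $s\varphi^{-1}(u_v)$ in phase $(v,0)$ has the annotations of $C_v$. Take the machine with this $\varphi$-graph and with initial state $s$.

For $\mathcal E_6$, let the $e$-transition from $q$ output the label of the $e$-edge from $q$. For $\mathcal E_2$, let $q$ be accepting if $qg^{-6}$ is marked, and recall that the input letter $a$ acts as $g$. We obtain a Mealy machine consistent with $\mathcal E_6$ and a DFA consistent with $\mathcal E_2$, both with $k$ states.

**From a machine to a partition.** Suppose that a Mealy machine with at most $k$ states is consistent with $\mathcal E_6$ or with $\mathcal E_2$. This also covers DFAs. As in Lingg et al. (2022), we first force a cycle through all states.

Fix $v$, and let $q_j$ be the state reached by $u_v\varphi(v)^j$, for $0\le j\le k$. This state determines the labels, or the window positions $-5,\dots,11$, during the next $k$ periods. The cyclic sequence of these observations is not identically zero, but has a zero stretch longer than half its length. So its rotations are pairwise different. Hence $q_0,\dots,q_{k-1}$ are all the states, and $q_k=q_0$.

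It follows that $\varphi(a)$ and $\varphi(b)$ act as permutations. Each $C_v$ is thereby laid onto a closed walk in the $\varphi$-graph, which visits every state exactly once in each phase of $v$. Two steps laid onto the same edge have the following properties.

- **(A1)** If one has a tag of height 0, then the other has the same tag.
- **(A2)** If both have tags of positive height with the same port, then their strings begin with the same bit.

For $\mathcal E_6$, this holds because the steps have the same letter and label. For $\mathcal E_2$, their windows agree at both ends in positions $-5,\dots,11$. So (W) gives (A1), and position 0 at the outer end gives (A2).

**Claim 10.** *If a step has a tag, then all steps laid onto the same edge have this tag.*

*Proof of the claim.* We use induction on the height, starting from (A1). Suppose that the claim holds for height $j<h$. Call port $d$ of a state *filled* if its edge carries a tag $(d,z,t)$ of height $j$. Call a corner filled if both its ports are.

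Let $N$ be the number of edges of height $j+1$ in $Y$. A phase traverses every edge with its letter once, both in $Y$ and in the $\varphi$-graph. So exactly $3N$ ports are filled. Next, fix one phase for each corner. It uses that corner once at every vertex of $Y$ and once at every state. So exactly $2N$ corners are filled. The rejoining at the centres does not affect this count, because $j<h$.

By (2), the two tags in a filled corner have the same string. Their twists are equal in the corners $\{0,1\},\{1,2\},\{2,3\}$, and different in $\{3,0\}$. Therefore no state has four filled ports. The filled ports of each state thus form paths in the 4-cycle, each with at most three ports. In total there are $3N-2N=N$ paths, and they contain $3N$ ports. Consequently, every state has either no filled port or exactly three.

Consider a state with three filled ports, and let $i$ be its fourth port. Its two filled corners show that the three tags have the form (2) for a single $z$ and a single $t$. A visit that uses port $i$ also uses a filled port. So it comes from the outer end of an edge of height $j+1$ in $Y$. Its step at port $i$ must lie on that edge, as otherwise port $i$ would be filled. By (2), the tag of this step is $(i',cz,t)$, where $i'$ is the other port for the letter of $i$. By (A2), the bit $c$ is the same for all these visits.

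Every step of height $j+1$ is covered by this argument. Indeed, the visit at its outer end uses a filled port for the other step, and the port of the step itself is not filled, by the induction hypothesis. $\diamond$

Finally, define filled ports in the same way for height $h$. A visit that uses a filled port comes from a centre, so both its ports are filled. Since every corner is used, a state with one filled port has four. Their tags name vertices $x_d\in X_d$ for $d=0,1,2,3$, and consecutive ones are adjacent by the construction of $\mathcal S$. So this state defines a square.

For a fixed phase with corner $\{d,d+1\}$, the visits to these states correspond bijectively to the edges between $X_d$ and $X_{d+1}$. Hence the squares partition the edges of $G$. $\square$

This completes the proof of Theorem 3.

## 4 Consequences Regarding Periodic Inputs

### Mealy Machines

An infinite word is *balanced* if the numbers of $a$'s in any two factors of equal length differ by at most one. For a primitive $v$, the following are equivalent (Lothaire, 2002, Chapter 2; Berstel et al., 2008):

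- $v^\omega$ is balanced.
- $v$ is conjugate to a Christoffel word, single letters included.
- $v$ is conjugate to a member of a basic pair.

Members of basic pairs are primitive, so the last condition says exactly that $\mathrm{Pref}(v^\omega)$ is tame. Theorem 3 gives the following.

**Corollary 11.** *Let $v$ be primitive and $r\ge6$. Then Mealy-Con$_r(\mathrm{Pref}(v^\omega))$ is in P if $v^\omega$ is balanced, and is NP-complete otherwise.*

The shortest hard period is that of the square wave $aabb\,aabb\cdots$. Here $\varphi$ is the identity, and $\mathcal E_6$ is one complete input/output trace.

### DFAs

For suitable periods, no suffix is needed even with two outputs.

**Corollary 12.** *On $\mathrm{Pref}((a^{18}ba^{17}b)^\omega)$, the problems DFA-Con and Mealy-Con$_2$ are in P. On $\mathrm{Pref}((a^{19}ba^{17}b)^\omega)$ they are NP-complete, even if the sample labels all prefixes up to some length.*

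*Proof.* The pairs $(a,ba^{17})$, $(aba^{17},ba^{17})$ and $(aba^{17}ba^{17},ba^{17})$ are basic. The word $aba^{17}ba^{17}$ is conjugate to $a^{18}ba^{17}b$, so the first domain is tame.

The analysis of $\mathcal E_2$ used only property (B1) of $\varphi$. Apply it with $V=\{aabb\}$, $u_v=\epsilon$, $\varphi(a)=a$ and $\varphi(b)=a^{17}b$. Then $\varphi(aabb)=a^{19}ba^{17}b$. In $\varphi(aabb)^\omega$, the image of every prefix of $(aabb)^\omega$ is followed by $a^{17}$. So the words of $\mathcal E_2$ are exactly the prefixes of $\varphi(aabb)^{2k}a^{17}$. $\square$

This strengthens the single-string theorem of Dumitru et al. (2026): the input can be fixed and periodic, with the whole instance carried by the labels.

### Remaining Issue

Theorem 3 uses the suffixes $a^i$ only for domains that have a crossing and no fork, and only for machines with fewer than six outputs. We have not shown that the suffixes can always be dropped there. The smallest open case is DFA-Con on the prefixes of $(aabb)^\omega$.
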